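# A rigidity theorem for the convexity condition in nonlinear periodic tracking MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for nonlinear tracking model predictive control (MPC) with periodic targets assume that the admissible periodic outputs determine their trajectories and form a convex set. We ask which plants satisfy this condition. We consider plants that have a linearly controllable interior steady state and a regular output, and that are observable along rest-to-rest manoeuvres covering the input range. If such a plant satisfies the condition for one sufficiently long period, then it is feedback equivalent to its own Jacobian linearization, with the same output and convex constraints, on a region that grows with the period. Under additional uniqueness and reachability assumptions, this equivalence characterizes convexity for all periods. Under the same assumptions, its failure costs every continuous reference planner a fixed excess per time step on some bounded target, for all long periods. For a standard reactor benchmark with box constraints, convexity fails for every period of at least 12 steps.

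## 1 Introduction

Tracking MPC optimizes an artificial reference together with the predicted inputs. It therefore remains feasible when the target changes or cannot be reached [2,3,4].

*Motivation:* Köhler, Müller and Allgöwer [1] extended this approach to nonlinear plants and targets of period $T$. Besides terminal ingredients, their stability theorem needs one structural hypothesis. The outputs of the admissible $T$-periodic trajectories must determine these trajectories and form a convex set $\mathcal Y_T$ [1, Ass. 6]. For $T=1$ and a scalar output, convexity only asks for an interval. For long periods it concerns an implicitly defined set of high dimension.

Convexity cannot be avoided if every target is to have a unique optimal output. By the Bunt–Motzkin theorem, a closed subset of a Euclidean space that contains a unique nearest point to every point is convex [12]. It is thus natural to ask which nonlinear plants have convex sets $\mathcal Y_T$.

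*Related work:* For linear plants with convex constraints, convexity is automatic [2]. For steady states, some nonconvex output sets can be handled by a change of output coordinates [5], and [1, Remark 7] suggests the same remedy for periodic trajectories. In [6], convexity is replaced by a descent condition towards a unique optimal steady state. Sufficient conditions for convex reformulations of nonlinear control problems use monotonicity [7,8] or exact linearization [9].

The closest converse results are due to Zolezzi [10] and to Christof and Hafemeyer [11], who derive affine dynamics from well-posedness of tracking problems for all targets. There the input is tracked as well. The relevant set is then the graph of the control-to-state map, and a convex graph is affine. This argument does not extend to output tracking. With as many outputs as inputs, $\mathcal Y_T$ typically has interior points, and its convexity depends on the constraints.

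*Contribution:* We work with a linearly controllable interior steady state, a regular output and an observability condition (Ass. 2, 3 and 5).

- Convexity for a single long period implies feedback equivalence to the Jacobian linearization, including the output and the internal dynamics (Theorem 10). The equivalence holds on all rest-to-rest manoeuvres up to a length determined by $T$, and it makes the constraints convex.
- An invariant zero that moves with the operating point therefore rules out convexity for all long periods. No change of output coordinates repairs this (Corollary 11).
- With two further assumptions on infinite trajectories, we obtain an exact characterization. For plants outside the characterized class, we bound the worst-case loss of continuous planners from below (Theorem 13).

We are not aware of an earlier result that deduces feedback linearizability from convexity of output trajectories. An example shows that one unobservable input sequence can invalidate this conclusion.

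*Outline:* Section 2 states the problem and the assumptions. Section 3 contains the main results. Section 4 treats two examples, and Section 5 concludes.

*Notation:* Time intervals $[a,b)$ consist of integers. For a finite sequence $y$ and $S\succ0$, we write $\|y\|_S^2=\sum_t y_t^\top Sy_t$. Jacobians are denoted by $\partial$. Sequences indexed by $\mathbb Z$ carry the topology of pointwise convergence.

## 2 Periodic tracking MPC and the convexity condition

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The maps $f,h$ are $C^1$ near a compact reference constraint set $\mathcal Z_r$. A *trajectory* is a sequence $r_t=(x_t,u_t)\in\mathcal Z_r$ that obeys the dynamics. A trajectory on $[a,b)$ has the final state $x_b=f(r_{b-1})$.

Let $\mathcal Y_T\subset\mathbb R^{p\times T}$ be the set of outputs of $T$-periodic trajectories. The optimal cost for a $T$-periodic target $y^e$ is
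$$V_T(y^e)=\min_{y\in\mathcal Y_T}\|y-y^e\|_S^2.\tag{1}$$
At each time, the scheme of [1] minimizes
$$\sum_{k=0}^{N-1}\big(\|x_k-x_k^r\|_Q^2+\|u_k-u_k^r\|_R^2\big)+V_f(x_N,r_N)+\|h(r)-y^e\|_S^2\tag{2}$$
over predicted inputs and $T$-periodic trajectories $r=(x^r,u^r)$. The prediction starts at the measured state, stays in a set $\mathcal Z\supseteq\mathcal Z_r$, and ends in a terminal set $\mathcal X_f(r_N)$. We only use that $Q,R\succ0$, $V_f\ge0$, $V_f(x^r,r)=0$ and $x^r\in\mathcal X_f(r)$.

**Definition 1.** Condition $(\mathrm C_T)$ holds if $\mathcal Y_T$ is convex and distinct $T$-periodic trajectories have distinct outputs.

With suitable terminal ingredients, $(\mathrm C_T)$ and Lipschitz dependence of the trajectory on its output give exponential stability of the optimal trajectory [1, Thm. 8]. We do not need the Lipschitz property.

**Assumption 2.** There is a steady state in $\operatorname{int}\mathcal Z_r$ with a controllable linearization.

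We shift coordinates so that this steady state is $r=0$ and $h(0)=0$. The linearization is
$$\xi_{t+1}=A\xi_t+Bv_t,\qquad y_t=C\xi_t+Dv_t.\tag{3}$$

**Assumption 3 (regular output).** The maps $(x,u)\mapsto(x,h(x,u))$ and $(x,u)\mapsto(f(x,u),h(x,u))$ are injective on $\mathcal Z_r$, and their Jacobians at $0$ are injective.

Induction forward and backward in time gives the following property, both for the plant and for (3).

**(U)** Two trajectories on $[a,b)$ with the same output coincide if they have the same state at one time $t\in\{a,\dots,b\}$.

**Remark 4.** Assumption 3 does not restrict us to plants with direct feedthrough. We may append to $y_t$ any future output components that are functions of $(x_t,u_t)$. This changes $\mathcal Y_T$ by an injective linear map and leaves $(\mathrm C_T)$ unaffected. For a single-input single-output plant of relative degree $d$, we use $(y_t,\dots,y_{t+d})$. Assumption 3 then holds near the steady state if the linearization has no invariant zero at $z=0$. No minimum-phase property is required.

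A *loop* on $[a,b)$ is a trajectory with $x_a=x_b=0$. We extend loops to $\mathbb Z$ by zeros.

**Assumption 5 (observable test loops).** There are a compact convex set $\mathbb V$ of finite dimension, a continuous map $c:\mathcal Z_r\to\mathbb V$, an integer $M$ and a nonempty interval $I\subseteq[0,M)$. There are loops $r^w$ on $[0,M)$, depending continuously on $w\in\mathbb V^I$, such that $r^w|_I$ is the unique trajectory on $I$ with
$$c(r_t)=w_t,\qquad h(r_t)=h(r_t^w),\qquad t\in I.$$

In the main case, $c(x,u)=u$ and $\mathbb V$ is the input constraint set. The assumption then says that every short input sequence can be embedded in a loop, and that the state is observable under each such sequence. The latter is a form of observability for all inputs [14]. State constraints may be present.

**Proposition 6.** *Under Assumption 2, each of the following conditions implies Assumption 5.*

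*(i) For some $M$, the only trajectory of length $M$ with zero output is $r\equiv0$.*

*(ii) $\mathcal Z_r=\mathbb X\times\mathbb U$ with $\mathbb U$ convex and $f(\mathcal Z_r)\subseteq\mathbb X$. For $u\equiv0$, the origin is asymptotically stable and attracts all of $\mathbb X$. Trajectories of some length $N_o$ are determined by their inputs and outputs.*

*(iii) $(A,C)$ is observable and $\mathcal Z_r=\mathbb X\times\delta\mathbb U$. Here $\mathbb U$ is any compact convex neighbourhood of $0$, $\mathbb X$ is a sufficiently small compact neighbourhood of $0$, and $\delta>0$ is sufficiently small given $\mathbb X$ and $\mathbb U$.*

**Proof.** For (i), take $\mathbb V$ to be a point, $I=[0,M)$ and $r^w\equiv0$.

In the other cases take $c(x,u)=u$. By controllability and the implicit function theorem, each state $x$ near $0$ is steered to $0$ in $n$ steps by inputs that are $C^1$ in $x$ and vanish at $x=0$.

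For (ii), apply $w\in\mathbb U^{N_o}$ from rest, then apply $u=0$ for a fixed number of steps, and finish with these steering inputs. One waiting time suffices for all $w$, because attraction is uniform on the compact set $\mathbb X$.

For (iii), list the nonzero eigenvalues $\lambda_i$ of $A$ with multiplicity. For an integer $J$, put $N_i=n(J+1)^i$ and
$$a(z)=\prod_i\Big(1-\frac1J\sum_{k=1}^J(z/\lambda_i)^{\pm kN_i}\Big),$$
with the plus sign if $|\lambda_i|\ge1$ and the minus sign otherwise. The exponents in the expanded product are distinct multiples of $n$. The constant coefficient is $1$, and all others have modulus at most $1/J$. The Laurent polynomial $a$ is divisible by $\det(zI-A)$. These properties persist when we replace its coefficients by their real parts.

Given $w\in(\delta\mathbb U)^n$, define an input by
$$\sum_t v_tz^{-t}=a(z)\sum_{t=0}^{n-1}w_tz^{-t}.$$
It equals $w$ on $[0,n)$. If $J$ is large, its other entries lie in $\frac\delta2\mathbb U$. It steers (3) from rest to rest, since $a(z)(zI-A)^{-1}$ is a Laurent polynomial.

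Applied to the plant, this input gives states of order $O(\delta)$ and a final state of order $o(\delta)$, uniformly in $w$. Steering inputs of order $o(\delta)$ then close the loop within the constraints. Finally, the map from the initial state and $n$ inputs to the $n$ inputs and outputs has an injective Jacobian at $0$. It is therefore locally injective, which gives the required uniqueness. ∎

*Discussion:* Case (i) covers state tracking with a regular output and any constraint set. Case (ii) covers stable plants with input ranges of any size. Case (iii) covers every plant with a minimal linearization, stable or not, once the operating range is small. Section 4.1 verifies Assumption 5 directly for a benchmark.

## 3 Plants with convex periodic outputs

We first describe a class of plants for which convexity is to be expected. Theorem 10 shows that, under the assumptions above, only these plants satisfy $(\mathrm C_T)$ for long periods. Sections 3.3 and 3.4 derive consequences.

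### 3.1 Convex linearizability

Let $\Omega_j$ be the set of states $x_0$ of loops on $[-j,j)$. Let $\mathcal D_j$ be the set of pairs $r_0$ of loops on $[-j,j+1)$. These compact sets increase with $j$, and they are neighbourhoods of $0$ for $j\ge n$. If $(x,u)\in\mathcal D_j$, then $x$ and $f(x,u)$ lie in $\Omega_{j+1}$.

We denote the unions over $j$ by $\Omega_\infty$ and $\mathcal D_\infty$. Thus $\mathcal D_\infty$ contains every admissible pair that can be reached from the steady state and returned to it.

**Definition 7.** The plant is *convexly linearizable on* $\mathcal D_j$ if there are continuous injective maps $\phi:\Omega_{j+1}\to\mathbb R^n$ and
$$\Phi:\mathcal D_j\to\mathbb R^{n+m},\qquad \Phi(x,u)=(\phi(x),\kappa(x,u)),$$
such that $\Phi(0)=0$, the set $\Phi(\mathcal D_j)$ is convex, and on $\mathcal D_j$
$$\phi(f(x,u))=A\phi(x)+B\kappa(x,u),\qquad h(x,u)=C\phi(x)+D\kappa(x,u).\tag{4}$$
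For $j=\infty$, continuity is required on each $\Omega_i$ and $\mathcal D_i$ with $i<\infty$.

Classical feedback linearization [15] concerns the first identity in (4). Definition 7 also asks for a linear output and convex constraints in the same coordinates.

### 3.2 Theoretical analysis

Let $\mathcal O_{a,b}$ be the set of outputs of loops on $[a,b)$. By (U) and compactness, a loop on $[a,b)$ is a continuous function of its output.

A *linear loop* on $[a,b)$ is an unconstrained solution of (3) with $\xi_a=\xi_b=0$. The outputs of linear loops form a vector space $\mathcal L_{a,b}$. By (U), a linear loop is a linear function of its output.

A convex combination of two periodic outputs need not come from a trajectory through the steady state, even if both original trajectories pass through it. The first lemma overcomes this difficulty with a fixed point argument.

**Lemma 8.** *Let Assumptions 2, 3 and 5 and condition $(\mathrm C_T)$ hold. Then $\mathcal O_{a,b}$ is convex whenever $b-a\le T-M$.*

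**Proof.** Put $K=T-M$. Let $y$ be a convex combination of $y^1,y^2\in\mathcal O_{0,K}$, and let $\eta(w)$ be the output of the test loop $r^w$. Two consecutive loops form a periodic trajectory, so $(\eta(w),y^i)\in\mathcal Y_T$ for $i=1,2$. By convexity,
$$(\eta(w),y)\in\mathcal Y_T\qquad\text{for all }w\in\mathbb V^I.$$

Let $\hat r(w)$ be the periodic trajectory with this output. The output map is continuous and injective on the compact set of $T$-periodic trajectories, so $\hat r$ is continuous. Hence
$$w\mapsto\big(c(\hat r_t(w))\big)_{t\in I}$$
is a continuous map of $\mathbb V^I$ into itself. By Brouwer's theorem it has a fixed point $w^*$.

Assumption 5 gives $\hat r(w^*)=r^{w^*}$ on $I$, and (U) extends this equality to $[0,M)$. The state of $\hat r(w^*)$ is therefore zero at times $0$ and $M$, and by periodicity at time $T$. Its restriction to $[M,T)$ is a loop with output $y$. Thus $\mathcal O_{0,K}$ is convex.

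By (U), a loop on $[0,K)$ whose output vanishes on $[K',K)$ is at rest on that interval. So $\mathcal O_{0,K'}$ is the intersection of $\mathcal O_{0,K}$ with a subspace. Time invariance completes the proof. ∎

**Lemma 9.** *Let Assumptions 2 and 3 hold. Suppose that $b-a\ge n$ and $\mathcal O_{a,b}$ is convex. Then $\mathcal O_{a,b}$ is contained in $\mathcal L_{a,b}$ and is a neighbourhood of $0$ in that space. Near $0$, the map from outputs to loops is $C^1$, and its derivative at $0$ is the map from outputs to linear loops.*

**Proof.** Start at $x_a=0$. By controllability, the map from the input sequence to $x_b$ is a submersion at $0$, and the constraints are inactive there. Near $0$, the inputs of loops therefore form a $C^1$ manifold. Its tangent space at $0$ consists of the inputs of linear loops.

The map from inputs to outputs has an injective Jacobian at $0$, since this Jacobian is block triangular with diagonal blocks $D$. It also maps the set of all loop inputs homeomorphically onto $\mathcal O_{a,b}$. Hence $\mathcal O_{a,b}$ is an embedded $C^1$ manifold near $0$, with tangent space $\mathcal L_{a,b}$ at $0$.

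For $y\in\mathcal O_{a,b}$, the segment from $0$ to $y$ lies in $\mathcal O_{a,b}$, so $y$ is a tangent vector. This proves $\mathcal O_{a,b}\subseteq\mathcal L_{a,b}$. The manifold of loop inputs is thus mapped into $\mathcal L_{a,b}$ with a bijective derivative at $0$. The inverse function theorem gives the remaining claims. ∎

We can now prove the main result.

**Theorem 10.** *Let Assumptions 2, 3 and 5 hold, and let $j\ge n$. If $(\mathrm C_T)$ holds for one period $T\ge M+2j+2$, then the plant is convexly linearizable on $\mathcal D_j$. If $(\mathrm C_T)$ holds for infinitely many $T$, then the plant is convexly linearizable on $\mathcal D_\infty$. In both cases, $\Phi$ can be chosen to be a $C^1$ diffeomorphism near $0$.*

**Proof.** Put $k=j+1$. By Lemma 8, the sets $\mathcal O_{a,b}$ with $b-a\le2k$ are convex. This is the only use of $(\mathrm C_T)$ and Assumption 5.

Abbreviate $\mathcal O=\mathcal O_{-k,k}$ and $\mathcal L=\mathcal L_{-k,k}$. By Lemma 9, each $y\in\mathcal O$ is the output of exactly one loop and exactly one linear loop. Denote their states at time $0$ by $\pi(y)$ and $q(y)$, respectively. The map $\pi$ is continuous, and $q$ is linear on $\mathcal L$.

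By (U), each of $\pi(y)$ and $q(y)$ is determined by the past $y|_{[-k,0)}$ alone. Each is also determined by the future $y|_{[0,k)}$ alone.

**Part I:** Matching the states. We show that, for $y,y'\in\mathcal O$,
$$\pi(y)=\pi(y')\iff q(y)=q(y').\tag{5}$$

Suppose that $\pi(y)=\pi(y')$. We can then follow the first loop until time $0$ and the second loop afterwards. The resulting output $y''\in\mathcal O$ has the past of $y$ and the future of $y'$. Hence $q(y)=q(y'')=q(y')$.

Conversely, suppose that $q(y)=q(y')$. The linear loop with output $d=y'-y$ has zero state at time $0$. Therefore $d=d^-+d^+$ with $d^-,d^+\in\mathcal L$, where $d^-$ is supported in the past and $d^+$ in the future.

Assume first that $y$ and $y'$ are interior points of $\mathcal O$ in $\mathcal L$. Then so is every point $z$ of the segment between them. For small $|s|$, both $z+sd^-$ and $z+sd$ lie in $\mathcal O$, and
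$$\pi(z)=\pi(z+sd^-)=\pi(z+sd^-+sd^+).$$
The first equality holds because the futures agree, and the second because the pasts agree. Thus $\pi$ is locally constant on the segment, and $\pi(y)=\pi(y')$.

For general $y,y'$ and $0\le\lambda<1$, the points $\lambda y$ and $\lambda y'$ are interior and have the same image under $q$. So $\pi(\lambda y)=\pi(\lambda y')$. Letting $\lambda\to1$ proves (5).

**Part II:** The transformation. By (5), the rule $\phi(\pi(y))=q(y)$ defines an injective map on $\Omega_k$. It is continuous, because $q$ is continuous and $\pi$ is a continuous surjection between compact sets. Let $D^\dagger$ be a left inverse of $D$, and set
$$\kappa(x,u)=D^\dagger\big(h(x,u)-C\phi(x)\big).$$

Take any loop $r$ on $[-j,j+1)$. By Lemma 9, there is a linear loop $(\xi,v)$ on the same interval with the same output. Both loops, and their shifts one step to the left, are supported in $[-k,k)$. Consequently,
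$$\phi(x_0)=\xi_0,\qquad\phi(x_1)=\xi_1,\qquad\kappa(x_0,u_0)=v_0.$$
Equation (3) at $t=0$ is now (4), and $\Phi(0)=0$.

The value $\Phi(x,u)$ determines $x$ and $h(x,u)$, so $\Phi$ is injective by Assumption 3. The set $\Phi(\mathcal D_j)$ is the image of $\mathcal O_{-j,j+1}$ under the linear map $y\mapsto(\xi_0,v_0)$. It is therefore convex.

**Part III:** Smoothness and infinitely many periods. Since $j\ge n$, the map $y\mapsto(\xi_0,v_0)$ from $\mathcal L_{-j,j+1}$ to $\mathbb R^{n+m}$ is onto. Let $E$ be a linear right inverse. Near $0$, the map $\Phi^{-1}$ is $E$ followed by $y\mapsto r_0$. By Lemma 9 it is $C^1$, and its Jacobian at $0$ is the identity. Hence $\Phi$ is a local $C^1$ diffeomorphism.

If $(\mathrm C_T)$ holds for infinitely many $T$, the construction applies to every $j\ge n$. Extending a loop by zeros extends its linear loop by zeros, so the maps for different $j$ agree on common domains. Together they give injective maps on $\Omega_\infty$ and $\mathcal D_\infty$. The image $\Phi(\mathcal D_\infty)$ is an increasing union of convex sets, hence convex. ∎

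The proof also identifies the transformation. To evaluate $\phi(x)$, steer the plant from rest to $x$ along a loop, and feed the recorded output to the inverse of (3). The state of that linear filter is $\phi(x)$. The splicing of pasts and futures in Part I is the state property familiar from behavioural systems theory [16].

### 3.3 A test based on invariant zeros

For a steady state $r$, put
$$\Pi_r(z)=\begin{bmatrix}\partial_xf(r)-zI&\partial_uf(r)\\ \partial_xh(r)&\partial_uh(r)\end{bmatrix}.$$
The invariant zeros at $r$ are the $z\in\mathbb C$ for which $\Pi_r(z)$ does not have full column rank.

**Corollary 11.** *Let Assumptions 2, 3 and 5 hold. Suppose that there are steady states arbitrarily close to $0$ whose invariant zeros differ from those at $0$. Then $(\mathrm C_T)$ fails for every $T\ge M+2n+2$. The same holds for the output $\psi\circ h$, where $\psi$ is any $C^1$ diffeomorphism defined near $h(\mathcal Z_r)$.*

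**Proof.** Suppose that $(\mathrm C_T)$ holds, and apply Theorem 10 with $j=n$. Differentiating (4) at a steady state $r=(x,u)$ near $0$ gives
$$\operatorname{diag}(\partial\phi(x),I)\,\Pi_r(z)=\Pi_0(z)\,\partial\Phi(r).$$
Both outer factors are invertible. So the zeros at $r$ and at $0$ coincide, a contradiction. Composition with $\psi$ preserves the three assumptions, the length $M$ and the zeros. ∎

The test only uses linearizations at steady states. More generally, Theorem 10 limits the search for a convexifying output. If the dynamics are not locally feedback linearizable, then no output satisfying Assumptions 3 and 5 gives $(\mathrm C_T)$ for large $T$.

### 3.4 Consequences for optimal tracking

To obtain a converse, and bounds that are uniform in $T$, we need conditions on infinite trajectories.

**Assumption 12.** (a) Distinct trajectories on $\mathbb Z$ have distinct outputs. (b) Every periodic trajectory is a pointwise limit of loops.

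Given Assumption 3, condition (a) holds if the states of trajectories with equal outputs approach each other at a uniform exponential rate. Condition (b) holds in the setting of Proposition 6(ii) if $f(\cdot,u)$ is a contraction, uniformly in $u$. Indeed, one can apply the periodic input from rest on a long interval and then return.

A *planner* is any map $\mathcal P$ that assigns to a target $y^e\in\mathbb R^{p\times T}$ the output of a trajectory of length $T$. It may use the entire target and choose the initial state. Its trajectory need not be periodic.

**Theorem 13.** *Let Assumptions 2, 3, 5 and 12(a) hold.*

*(i) If the plant is convexly linearizable on $\mathcal D_\infty$ and Assumption 12(b) holds, then $(\mathrm C_T)$ holds for every $T\ge1$.*

*(ii) If the plant is not convexly linearizable on $\mathcal D_\infty$, then there are constants $\epsilon,\bar e>0$ and $P\in\mathbb N$ such that the following holds for every $T\ge P$. For every planner that is continuous on*
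$$\mathcal E_T=\{y^e:\ \max_t\|y^e_t\|_S\le\bar e\},$$
*there is a target $y^e\in\mathcal E_T$ with*
$$\|\mathcal P(y^e)-y^e\|_S^2\ge V_T(y^e)+\epsilon T.\tag{6}$$
*Moreover, some target in $\mathcal E_T$ has two different optimal outputs in (1). For every horizon $N\ge1$, each of them is a closed-loop output of scheme (2), for a suitable initial state and choice of minimizers.*

**Proof.** **Part I:** Sufficiency. Take two loops $r^1,r^2$ and $\beta\in[0,1]$. Since $\Phi(\mathcal D_\infty)$ is convex, we can define
$$r_t=\Phi^{-1}\big(\beta\Phi(r^1_t)+(1-\beta)\Phi(r^2_t)\big).$$
By (4) and the injectivity of $\phi$, this is a loop. Its output is the same convex combination of the two outputs.

Now approximate two $T$-periodic trajectories by loops, and combine the loops in this way. A subsequence converges pointwise to a trajectory on $\mathbb Z$ whose output is the convex combination of the two periodic outputs. By Assumption 12(a), this trajectory equals its own shift by $T$. So $\mathcal Y_T$ is convex. Assumption 12(a) also gives the injectivity in $(\mathrm C_T)$, which proves (i).

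**Part II:** An unreachable midpoint. Let $\mathcal W_P$ be the compact set of outputs of all trajectories of length $P$. In case (ii), we claim that there are $P$ and $y^1,y^2\in\mathcal O_{0,P}$ with
$$\bar y:=\tfrac12(y^1+y^2)\notin\mathcal W_P.\tag{7}$$

Suppose not. Pad any two loops with more and more zeros, and use compactness. This shows that the midpoint of their outputs is the output of a trajectory on $\mathbb Z$. In particular, let $y$ be the midpoint of two elements of $\mathcal O_{0,K}$. Then
$$(\dots,0,\eta(w),y,\eta(w'),0,\dots)$$
is the output of a trajectory for all $w,w'\in\mathbb V^I$. By Assumption 12(a) and compactness, this trajectory is unique and depends continuously on $(w,w')$.

Reading off $c$ on the two copies of $I$ gives a continuous self-map of $\mathbb V^I\times\mathbb V^I$. At a fixed point, the trajectory agrees with both test loops, as in Lemma 8. Hence $y\in\mathcal O_{0,K}$.

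Every $\mathcal O_{0,K}$ is thus closed and midpoint convex, and so convex. The proof of Theorem 10 then gives convex linearizability on $\mathcal D_\infty$. This contradiction proves (7).

**Part III:** The cost gap. Let $\Delta>0$ be the distance of $\bar y$ from $\mathcal W_P$ in $\|\cdot\|_S$. Put
$$\alpha=\|y^1-\bar y\|_S,\qquad\rho=\frac{\alpha^2}{2\Delta},\qquad\bar e=\rho+\|\bar y\|_S,\qquad k=\lfloor T/P\rfloor.$$
Consider targets $e=(e^1,\dots,e^k,0)$ that consist of $k$ blocks of length $P$ with $\|e^i-\bar y\|_S\le\rho$, followed by zeros. They form a compact convex subset of $\mathcal E_T$.

The corresponding blocks $\mathcal P^i(e)$ of the planned output lie in $\mathcal W_P$. Hence
$$e^i\mapsto\bar y+\rho\,\frac{\bar y-\mathcal P^i(e)}{\|\bar y-\mathcal P^i(e)\|_S},\qquad i=1,\dots,k,$$
defines a continuous self-map of this set. At a fixed point $e$, we have
$$\|e^i-\bar y\|_S=\rho,\qquad\|e^i-\mathcal P^i(e)\|_S\ge\rho+\Delta.$$

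By the parallelogram law, one of $y^1,y^2$ has squared distance at most $\rho^2+\alpha^2$ from $e^i$. Concatenating the corresponding loops, and resting for the remaining steps, gives a $T$-periodic trajectory. Therefore $V_T(e)\le k(\rho^2+\alpha^2)$. The excess cost of the planner is at least
$$k\big((\rho+\Delta)^2-\rho^2-\alpha^2\big)=k\Delta^2\ge\frac{\Delta^2}{2P}\,T.$$
This is (6).

**Part IV:** The closed loop. If (1) had a unique minimizer for every target in $\mathcal E_T$, compactness would make it continuous in the target. It would then be a continuous planner with zero excess cost, contradicting (6). So some target has two optimal outputs.

Start the plant on either of the corresponding periodic trajectories. Using that trajectory as both prediction and artificial reference is feasible in (2). It has cost $V_T(y^e)$, which is the least possible value. The same holds at every later time, so the closed loop can follow the trajectory forever. ∎

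Under Assumptions 2, 3, 5 and 12, Theorems 10 and 13 show that three properties are equivalent: $(\mathrm C_T)$ for infinitely many $T$, $(\mathrm C_T)$ for all $T$, and convex linearizability on $\mathcal D_\infty$.

For a single block, the fixed point map in Part III is classical in the theory of Chebyshev sets; see [12], and [13] for continuous near-best approximation. The finite obstruction (7) is what makes $\epsilon$ and $\bar e$ independent of $T$.

**Remark 14.** If the output was extended as in Remark 4, Theorem 13 also holds for the original output. After the two loops in (7) are padded with enough zeros, their original outputs also have an unreachable midpoint, and Parts III and IV apply unchanged.

The theorem does not say that scheme (2) fails for a typical target. A global solver may switch discontinuously between solutions, and then (6) does not apply to it. What is excluded is convergence to a single output for all targets, feasible initial states and choices of minimizers.

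## 4 Examples

We first apply the results to the reactor benchmark of [1]. We then examine the role of observability in a scalar family.

### 4.1 Periodic operation of a stirred tank reactor

*System model:* With step size $\tau=0.1$, the model in [1, Sec. 4.1] is
$$x_1^+=\lambda(x_2)x_1+\tau/20,\qquad x_2^+=x_2+\tau\big(d(x)-b(x_2)u\big),\qquad y=x_2,$$
where
$$\begin{aligned}k(s)&=300e^{-5/s},&\lambda(s)&=1-\tau\big(1/20+k(s)\big),\\ b(s)&=0.117(s-0.3816),& d(x)&=(0.3947-x_2)/20+x_1k(x_2).\end{aligned}$$
In [1] it is used with $T=1$, where the admissible temperatures form an interval.

We use the steady state with $\bar x_2=0.6$, $\bar x_1\approx0.4095$ and $\bar u\approx0.754$. Let $\mathcal Z_r=\mathbb X\times\mathbb U$, where $\mathbb U$ is a closed interval with $[0.1,1.9]\subseteq\mathbb U\subseteq[0,2]$. The set $\mathbb X\subseteq[0,1]\times[0.43,0.86]$ is compact and contains the box
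$$|x_1-\bar x_1|\le0.001,\qquad|x_2-0.6|\le0.0032.$$
On this box,
$$k'\in[0.96,1.04],\quad k''>0,\quad d\in[0.017,0.021],\quad b\in[0.025,0.026].\tag{8}$$

*Verification of the assumptions:* We extend the output to $(x_2,x_2^+)$. Assumption 2 follows from $b\ne0$ and $\bar x_1k'\ne0$. Assumptions 3 and 12(a) follow from $b>0$ and $0.9<\lambda<0.995$ on $\mathbb X$. Since $k>0$, the values $u$, $x_2$ and $x_2^+$ determine $x_1$. It remains to construct test loops with $c=u$ and $I=\{0\}$.

Write $\theta_t=x_{2,t}-0.6$, $e_t=x_{1,t}-\bar x_1$ and $a_t=k(x_{2,t})-k(0.6)$. Then
$$e_{t+1}=\lambda(x_{2,t})e_t-\tau\bar x_1a_t.\tag{9}$$
An input $w\in\mathbb U$ applied at rest gives $\theta_1=\sigma:=\tau b(0.6)(\bar u-w)$, with $|\sigma|\le0.0032$. We prescribe
$$(\theta_1,\dots,\theta_9)=\tfrac13(3\sigma,2\sigma,\sigma,0,-\vartheta,-2\vartheta,-2\vartheta,-\vartheta,0),$$
where $\vartheta$ lies between $0$ and $1.1\sigma$. By (8) and (9), $|e_t|<0.001$. The required inputs are
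$$u_t=\frac{d(x_t)-(\theta_{t+1}-\theta_t)/\tau}{b(x_{2,t})}\in[0.19,1.32],\qquad t=1,\dots,8.$$

By (9), $e_9=-\tau\bar x_1\sum_t\omega_ta_t$ with positive weights $\omega_t$ that increase with $t$. Since $1.1\cdot0.96>1.04$, the value $e_9$ changes sign between $\vartheta=0$ and $\vartheta=1.1\sigma$ when $\sigma\neq0$. It is strictly increasing in $\vartheta$, because $x_1^+$ increases with $x_1$ and decreases with $x_2$. Its zero is therefore unique and continuous in $w$. Assumption 5 holds with $M=9$.

*Failure of convexity:* Put $\zeta=\lambda(0.6)$. By (9), loops of length three satisfy
$$\zeta a_1+a_2-\tau a_1a_2=0,\tag{10}$$
whereas linear loops satisfy $\zeta\theta_1+\theta_2=0$. At any nonzero point of this line near the origin, strict convexity of $k$ gives $\zeta a_1+a_2>0$, while $a_1a_2<0$. So (10) fails there.

Lemmas 8 and 9 show that $(\mathrm C_T)$ fails whenever $T\ge M+3$. Since outputs determine periodic trajectories, **$\mathcal Y_T$ is nonconvex for every $T\ge12$**. Small nonzero loops of length three are also incompatible with (4), so Theorem 13(ii) applies.

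The invariant zero at a steady state with temperature $s$ is $\lambda(s)$, which is strictly decreasing. By Corollary 11, no $C^1$ change of temperature scale with nonvanishing derivative restores convexity for any $T\ge15$.

### 4.2 One unobservable input

*System model:* On $\mathcal Z_r=[-\frac12,\frac12]\times[-1,1]$, consider
$$y=\gamma x+(1+x)u,\qquad x^+=\tfrac14x+g(y),\qquad g(y)=\tfrac18(y-\mu y^2),$$
with $\gamma\in\{\frac12,2\}$ and $0\le\mu\le\frac14$. All outputs lie in $[-\frac32,\frac52]$, where $|g|\le\frac5{16}$. The state interval is therefore invariant. For $u=0$, we have $|x^+|\le\frac9{16}|x|$. Assumptions 2 and 3 hold, and the linearization is minimal.

Loops of length two satisfy $g(y_0)/4+g(y_1)=0$. On the line $y_1=-y_0/4$ of linear loops, the left side equals $-5\mu y_0^2/128$. Thus the plant is not convexly linearizable if $\mu>0$. If $\mu=0$, then (4) holds with $\phi(x)=x$ and $\kappa(x,u)=(1+x)u$, and every $\mathcal Y_T$ is a polytope.

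*Observable case:* For $\gamma=2$, the relation $y=(2+u)x+u$ determines $x$ for every admissible input. Proposition 6(ii) applies. Hence $(\mathrm C_T)$ holds for all $T$ if $\mu=0$, and fails for all large $T$ if $\mu>0$.

*Unobservable case:* For $\gamma=\frac12$, the state is observable for every input sequence except $u\equiv-\frac12$. A periodic sequence $y$ with values in $[-\frac32,\frac52]$ determines
$$x_t=\sum_{i\ge1}4^{1-i}g(y_{t-i}).$$
This is concave in $y$ and satisfies $|x_t|\le\frac5{12}$. The input constraint reads
$$-1-\tfrac12x_t\le y_t\le1+\tfrac32x_t,$$
and both inequalities are convex constraints on $y$. So $(\mathrm C_T)$ holds for all $T$, even if $\mu>0$.

Assumption 5 therefore cannot be replaced by observability of the linearization. Convexity here comes from monotonicity, as in [7,8]: a larger state relaxes both bounds on the output.

## 5 Conclusion

For plants with a linearly controllable interior steady state, a regular output and observable test loops, the convexity condition of periodic tracking MPC is rigid. One sufficiently long period forces feedback equivalence to a linear plant with the same output and convex constraints, on a region that grows with the period. Under Assumption 12, this equivalence characterizes convexity for all periods. Without it, that is, for plants that are not convexly linearizable, continuous planners have a worst-case excess cost per step that does not vanish for long periods.

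Two cases remain open. The first is a classification of plants with unobservable inputs, where monotone examples occur. The second concerns outputs without a well-defined relative degree, such as the ball and plate system of [1], which Assumption 3 excludes.
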